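\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\vr}{\varepsilon}
\newcommand{\nom}{{\operatorname{nom}}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sample-and-Hold Safety from an Exit-Time Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bahati, Ong, and Ames showed that adding a multiple of $\Lie_gh^\top$ to a safeguarding controller keeps the original safe set forward invariant under sufficiently fast sampling. This paper gives a simpler proof of their theorem. We assume Lipschitz data, bounded closed-loop speed on the safe set, and a positive lower bound on $\|\Lie_gh\|$ on its boundary. One algebraic inequality, evaluated when a held input first lets the state escape, then shows that escape takes at least a fixed time. No invariance theorem, enlarged set, or upper bound on $\Lie_gh$ is used. If the barrier function is also uniformly positive away from the boundary, the same inequality gives their barrier condition on the whole safe set and their event-triggered result. An example shows that our bound on the safe sampling time cannot be improved by a constant factor larger than two.
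\end{abstract}

\section{Introduction}

Controllers that protect vehicles and robots usually run on digital hardware, which reads the state at isolated instants and keeps the input constant in between. Control barrier functions (CBFs)~\cite{AXGT} certify safety for a continuously updated input. Their guarantee can be lost between two updates, even when the updates are frequent.

One response is to tighten the barrier constraint by a margin that depends on the sampling time~\cite{BGP}. Another is to accept violations that shrink with the sampling time~\cite{TDCYA}. For robustly safe systems confined to a bounded region, safe sampling has also been derived from a converse barrier theorem~\cite{MG}. Bahati, Ong, and Ames~\cite{BOA} instead add the term $\frac1\vr\Lie_gh^\top$ to a nominal controller. Their main theorem~\cite[Thm.~3]{BOA} says that, under regularity and control authority assumptions, fast sampling then preserves the barrier condition near the boundary and keeps the original safe set invariant. Under one more assumption, they obtain a barrier condition on the whole set and an event-triggered implementation~\cite[Thms.~4 and~5]{BOA}.

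The added term goes back to Sontag~\cite{Sontag}. Kolathaya and Ames~\cite{KA} brought it, together with the accompanying completion of squares, to Input-to-State Safety (ISSf). The closest later argument known to us is that of Nanayakkara, Ames, and Tabuada~\cite{NAT}, who treat a state error as a single input disturbance, as we do below. They take the error bound as given, and they require a margin at least linear in $\|\Lie_gh\|$, whereas the margin here is quadratic. Bounding inter-event times through the growth of the error is due to Tabuada~\cite{Tabuada} and, for barrier conditions with a constant margin, to Taylor et al.~\cite{TOCA}. Inspecting the first time at which an inequality fails is a classical device~\cite{Walter}.

The contribution of this paper is a simpler proof of the three results of~\cite{BOA}, assembled from these familiar tools. The original proof of invariance, which is the only one we know, has four steps. It builds a boundary layer on which $\Lie_gh$ stays away from zero, and it estimates the sampling errors of the two controller terms separately. It then adapts an error bound from a lemma about trajectories confined to an enlarged set, and finally applies Nagumo's theorem. We instead evaluate one inequality at one point, the point where the state first leaves the safe set. That point is on the boundary, so no layer is needed. The path leading to it is in the safe set, so the error bound is immediate. The barrier function has nonpositive derivative there, so no invariance theorem is needed. Because the inequality has no product of $\|\Lie_gh\|$ with the error, the remaining conclusions follow from it without the upper bound on $\Lie_gh$ assumed in~\cite{BOA}.

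\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|x\|_{S}=\inf_{p\in S}\|x-p\|$ is the distance from $x$ to a set $S$. Of a class-$\mathcal{K}_\infty^e$ function $\alpha:\real\to\real$ we use only that it is continuous and strictly increasing with $\alpha(0)=0$. We write $\Lie_fh=\frac{\partial h}{\partial x}f$ and $\Lie_gh=\frac{\partial h}{\partial x}g$, the latter being a row vector.

\section{Safety for Sample-and-Hold Systems}

This section recalls the setting of~\cite{BOA} and states the regularity assumptions.

\subsubsection*{Barrier Functions}
Consider the control-affine system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\real^n,\ u\in\real^m,
\end{equation}
and the \textit{safe set} $\Cc=\{x: h(x)\ge0\}$, where $h:\real^n\to\real$ is continuously differentiable and $\partial\Cc=\{x:h(x)=0\}$. The set $\Cc$ is \textit{forward invariant} if trajectories that start in it never leave it. The derivative of $h$ along~\eqref{eq:sys} is
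\[
\dot h(x,u)=\Lie_fh(x)+\Lie_gh(x)u.
\]
Throughout, $k_\nom$ is a \textit{safeguarding controller}, meaning that it satisfies the \textit{barrier condition}
\begin{equation}\label{eq:nom}
\dot h(x,k_\nom(x))\ge-\alpha(h(x))
\end{equation}
for all $x$, with $\alpha$ of class $\mathcal{K}_\infty^e$.

\subsubsection*{Sampling the Adjusted Controller}
Fix any $\vr>0$. The \textit{adjusted controller} is
\begin{equation}\label{eq:k}
k(x)=k_\nom(x)+\frac1\vr\Lie_gh(x)^\top .
\end{equation}
Sampling it at times $0=t_0<t_1<\cdots$ gives
\begin{equation}\label{eq:zoh}
\dot x=f(x)+g(x)k(x+e),\qquad t\in[t_i,t_{i+1}),
\end{equation}
where $e=x(t_i)-x$ is the \textit{sample-and-hold error}.

\begin{assumption}\longthmtitle{Lipschitz Data}\label{as:lip}
The maps $f$, $g$, $k_\nom$, and $\Lie_gh$ are Lipschitz on $\real^n$, the last two with constants $L_k>0$ and $M>0$.~\hfill$\bullet$
\end{assumption}

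Thus~\eqref{eq:sys} has a unique solution on $[0,\infty)$ for each initial state and constant input, and $\vr k$ is Lipschitz with constant
\[
K=\vr L_k+M.
\]

\begin{assumption}\longthmtitle{Bounded Speed}\label{as:speed}
There is $B>0$ such that $\|f(x)+g(x)k(y)\|\le B$ for all $x,y\in\Cc$.~\hfill$\bullet$
\end{assumption}

These are Assumptions 1, 3, and 5 of~\cite{BOA}. As in the proof of~\cite[Thm.~3]{BOA}, the bound $B$ refers to the adjusted controller.

\section{Violation-Free Safety from Exit Times}

This section proves the three results in turn. Each rests on the following inequality, which separates the benefit of the adjustment from the cost of sampling.

\begin{lemma}\longthmtitle{Margin Under a Held Input}\label{lem:key}
Under Assumption~\ref{as:lip}, for all $x,e\in\real^n$,
\begin{equation}\label{eq:key}
2\vr\big[\dot h(x,k(x+e))+\alpha(h(x))\big]\ge\|\Lie_gh(x)\|^2-K^2\|e\|^2 .
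\end{equation}
\end{lemma}

\begin{proof}
Put $b=\Lie_gh(x)^\top$ and $w=\vr(k(x+e)-k(x))$. Then $\|w\|\le K\|e\|$ and $\vr(k(x+e)-k_\nom(x))=b+w$. By~\eqref{eq:nom}, the left side of~\eqref{eq:key} is at least
\[
2b^\top(b+w)=\|b\|^2-\|w\|^2+\|b+w\|^2,
\]
and we drop the last square.
\end{proof}

\subsection{Safety of the Adjusted Controller}

The margin in~\eqref{eq:key} is useful where $\Lie_gh$ is not small. As in~\cite[Assumption~6]{BOA}, this is required only on the boundary.

\begin{assumption}\longthmtitle{Boundary Control Authority}\label{as:mu}
There is $\mu>0$ such that $\|\Lie_gh\|\ge\mu$ on $\partial\Cc$.~\hfill$\bullet$
\end{assumption}

We can now prove the main theorem.

\begin{theorem}\longthmtitle{Safety Under Fast Sampling}\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:mu} hold, and let
\[
0<T_s<\frac{\mu}{KB},\qquad \delta=\frac{\mu-KBT_s}{M}.
\]
Consider~\eqref{eq:zoh} with $t_{i+1}-t_i\le T_s$ and $t_i\to\infty$. Then $\Cc$ is forward invariant, and $\|e\|\le BT_s$ along every trajectory starting in $\Cc$. Moreover,
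\begin{equation}\label{eq:near}
\dot h(x,k(x+e))\ge-\alpha(h(x))
\end{equation}
whenever $\|x\|_{\partial\Cc}<\delta$ and $\|e\|\le BT_s$.
\end{theorem}

\begin{proof}
Take a sample $y\in\Cc$. Let $z$ solve~\eqref{eq:sys} with $z(0)=y$ and the constant input $k(y)$, and define its \textit{exit time}
\[
\tau=\inf\{t\ge0: h(z(t))<0\}\in[0,\infty].
\]
Since $\Cc$ is closed, $z(t)\in\Cc$ for all finite $t\le\tau$. Assumption~\ref{as:speed} therefore gives
\begin{equation}\label{eq:drift}
\|y-z(t)\|\le Bt\qquad\text{for all finite } t\le\tau .
\end{equation}
Suppose $\tau<\infty$. The $C^1$ function $h\circ z$ is nonnegative at $\tau$ and negative along a sequence of times decreasing to $\tau$, so
\begin{equation}\label{eq:exit}
h(z(\tau))=0,\qquad \dot h(z(\tau),k(y))\le0 .
\end{equation}
At $x=z(\tau)$ and $e=y-z(\tau)$, inequality~\eqref{eq:key} now yields
\[
0\ge\mu^2-K^2B^2\tau^2 .
\]
Hence $\tau\ge\mu/(KB)>T_s$, which is also true if $\tau=\infty$. A hold that starts in $\Cc$ thus stays in $\Cc$ up to and including the next sampling time, with $\|e\|\le BT_s$. Induction on $i$ proves the first two claims.

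Finally, let $\|x\|_{\partial\Cc}<\delta$ and $\|e\|\le BT_s$. Then $\|\Lie_gh(x)\|\ge\mu-M\delta=KBT_s\ge K\|e\|$, so~\eqref{eq:key} gives~\eqref{eq:near}.
\end{proof}

Taking $t_i=iT_s$ gives~\cite[Thm.~3]{BOA}, with~\eqref{eq:near} holding on both sides of $\partial\Cc$. The proof in~\cite{BOA} allows $T_s<\mu'/(KB)$, where $\mu'\le\mu$ bounds $\|\Lie_gh\|$ from below near the boundary. All of those sampling times are covered here.

\subsection{Barrier Condition on the Whole Safe Set}

Far from the boundary, $\Lie_gh$ may vanish. Following~\cite{BOA}, we fix any $c>0$, set $\alpha'=(1+c)\alpha$, and let $h$ itself supply the margin there. This uses their Assumption~7.

\begin{assumption}\longthmtitle{Positivity Away from the Boundary}\label{as:h}
For each $d>0$ there is $h_{\min}>0$ such that $h(x)\ge h_{\min}$ whenever $x\in\Cc$ and $\|x\|_{\partial\Cc}\ge d$.~\hfill$\bullet$
\end{assumption}

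Choose $d>0$ and $\mu'\in(0,\mu]$ so that $\|\Lie_gh(x)\|\ge\mu'$ for all $x\in\Cc$ with $\|x\|_{\partial\Cc}<d$. For instance, $d=\mu/(2M)$ and $\mu'=\mu/2$ work. With the corresponding $h_{\min}$, define
\begin{align*}
\rho&=\min\big\{\mu',\sqrt{2\vr c\,\alpha(h_{\min})}\big\}>0,\\
\Tc(x,e)&=\dot h(x,k(x+e))+\alpha'(h(x)).
\end{align*}

\begin{theorem}\longthmtitle{Barrier Condition Throughout $\Cc$}\label{thm:all}
Let Assumptions~\ref{as:lip}--\ref{as:h} hold, and let $0<T_s<\rho/(KB)$. Then
\begin{equation}\label{eq:all}
\dot h(x,k(x+e))\ge-\alpha'(h(x))
\end{equation}
for all $x\in\Cc$ and $\|e\|\le BT_s$. If $t_{i+1}-t_i\le T_s$ and $t_i\to\infty$, then $\Cc$ is forward invariant for~\eqref{eq:zoh}, and~\eqref{eq:all} holds along every trajectory starting in $\Cc$.
\end{theorem}

\begin{proof}
For $x\in\Cc$, the numbers $\|\Lie_gh(x)\|^2$ and $2\vr c\,\alpha(h(x))$ are nonnegative, and one of them is at least $\rho^2$. Adding $2\vr c\,\alpha(h(x))$ to both sides of~\eqref{eq:key} gives
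\begin{equation}\label{eq:margin}
2\vr\,\Tc(x,e)\ge\rho^2-K^2\|e\|^2\qquad\text{for all }x\in\Cc,
\end{equation}
which implies~\eqref{eq:all}. Since $\rho\le\mu$, Theorem~\ref{thm:main} gives the rest.
\end{proof}

This proves~\cite[Thm.~4]{BOA} without the upper bound on $\|\Lie_gh\|$ that its original proof uses.

\subsection{Event-Triggered Safety}

The trigger law of~\cite{BOA} holds the input until~\eqref{eq:all} becomes an equality:
\begin{equation}\label{eq:trigger}
t_{i+1}=\min\{t\ge t_i:\Tc(x(t),x(t_i)-x(t))=0\}.
\end{equation}
If there is no such time, then $t_{i+1}=\infty$ and the input is held forever. The next result is~\cite[Thm.~5]{BOA} with an explicit inter-event time. Its proof observes that the trigger fires no later than the exit time.

\begin{theorem}\longthmtitle{Safe Triggering with a Minimum Inter-Event Time}\label{thm:etc}
Let Assumptions~\ref{as:lip}--\ref{as:h} hold, and consider~\eqref{eq:zoh} with the trigger law~\eqref{eq:trigger} and $x(0)\in\Cc$. Then consecutive events are at least $\rho/(KB)$ apart. The trajectory exists, stays in $\Cc$, and satisfies~\eqref{eq:all} for all $t\ge0$.
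\end{theorem}

\begin{proof}
Suppose $y=x(t_i)\in\Cc$, and take $z$ and $\tau$ as in the proof of Theorem~\ref{thm:main}. The function $\varphi(t)=\Tc(z(t),y-z(t))$ is continuous, and $\varphi(0)>0$ by~\eqref{eq:margin}. It is therefore positive before its first zero $\sigma=t_{i+1}-t_i\in(0,\infty]$. If $\tau<\infty$, then $\varphi(\tau)\le0$ by~\eqref{eq:exit}. Hence $\sigma\le\tau$, and the entire hold lies in $\Cc$ and satisfies~\eqref{eq:all}. If $\sigma<\infty$, then $x(t_{i+1})\in\Cc$, and~\eqref{eq:drift} and~\eqref{eq:margin} give
\[
0=2\vr\varphi(\sigma)\ge\rho^2-K^2B^2\sigma^2 .
\]
Thus $\sigma\ge\rho/(KB)$. By induction this applies to every hold, so the holds cover $[0,\infty)$.
\end{proof}

\begin{remark}\longthmtitle{Where the Hypotheses Are Used}
The arguments about trajectories apply~\eqref{eq:key} only with $x,x+e\in\Cc$. So if~\eqref{eq:nom} and the constants $L_k$, $M$ are valid only on $\Cc$, the three theorems still hold, with~\eqref{eq:near} and~\eqref{eq:all} restricted to such pairs. Likewise, suppose the bound $B$ is valid only when $\|x-y\|\le r$, for some $r>0$. Inside $\Cc$, the path $z$ needs time at least $r/B$ to reach distance $r$ from $y$, so~\eqref{eq:drift} holds for $t\le\min\{\tau,r/B\}$. The theorems then hold with the thresholds $\mu/(KB)$ and $\rho/(KB)$ capped at $r/B$.~\hfill$\bullet$
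\end{remark}

\section{Application to Lane Keeping}

We use a model with an explicit solution to measure how much the exit-time estimate gives away. A vehicle travels along a road at speed $v>0$. Its position along the road is $x_1$, and its signed distance from the edge is $h(x)=x_2$. The dynamics are
\[
\dot x_1=v,\qquad \dot x_2=-\sin x_1+\max\{-x_2,0\}+u,
\]
where the first two lateral terms represent a crosswind and a banked shoulder.

\subsection{Guaranteed Sampling Time}
The controller $k_\nom(x)=\sin x_1$ cancels the wind and satisfies~\eqref{eq:nom} with $\alpha(s)=s$. Since $\Lie_gh\equiv1$, Assumptions~\ref{as:lip}--\ref{as:mu} hold with $\mu=L_k=1$, any $M>0$, and
\[
B=\sqrt{v^2+(2+1/\vr)^2}.
\]
Taking $M$ small in Theorem~\ref{thm:main} shows that every period $T_s<1/(\vr B)$ is safe.

\subsection{An Unsafe Sampling Time}
Start at the origin, so that the first input is $1/\vr$. While this input is held and the state has not left $\Cc$,
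\[
x_2(t)=\frac t\vr-\frac{1-\cos vt}{v}.
\]
Fix $\theta>2$, and put $s=\theta/\vr$ and $t^*=s/v$. At $t=t^*$, the right side equals
\[
\frac1v\Big(\frac{s^2}{\theta}-1+\cos s\Big)\le\frac{s^2}{v}\Big(\frac1\theta-\frac12+\frac{s^2}{24}\Big).
\]
For large $\vr$ this is negative for every $v$, so every period $T_s\ge t^*$ is unsafe. The ratio of $t^*$ to $\mu/(KB)$ is $\theta(\vr+M)B/(\vr v)$, which tends to $\theta$ as $M\to0$ and $v\to\infty$. Hence the invariance claim of Theorem~\ref{thm:main} becomes false if its threshold is multiplied by any constant larger than two.

\section{Conclusion}

We have reproved the sample-and-hold safety theorem of Bahati, Ong, and Ames by evaluating one inequality at the exit time of a held input. With Lipschitz data, bounded speed on the safe set, and control authority on its boundary, leaving the set takes time at least $\mu/(KB)$. When the barrier function is also uniformly positive away from the boundary, the same inequality gives the barrier condition on the whole set and a minimum inter-event time.

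\end{document}
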